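\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{EC.\arabic{lemma}}
\def\Pcal{\mathcal{P}}
\def\Ucal{\mathcal{U}}
\def\Xcal{\mathcal{X}}
\def\Rbb{\mathbb{R}}
\def\Cbb{\mathbb{C}}
\def\Fbb{\mathbb{F}}
\def\Ebb{\mathbb{E}}
\def\one{\mathbf{1}}
\def\Id{\mathrm{Id}}
\def\ZRR{Z^*_{\mathrm{RR}}}

\title{The Complexity of Randomized Robust Price Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that prices $I$ products under an uncertain demand model can raise its worst-case revenue by randomizing over price vectors. Guan and Mi\v{s}i\'{c} showed that, for linear, semi-log and log-log demand with a convex uncertainty set, $I^2+I+1$ price vectors suffice for optimality. We determine what can be guaranteed with fewer. For semi-log and log-log demand on convex price sets, the fraction of the optimal worst-case revenue that $I+k$ price vectors always attain is
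\[
\Theta\Big(\frac1I+\frac{k}{I^2}\log\frac{eI^2}{k}\Big),\qquad 0\le k\le I^2,
\]
while fewer than $I$ price vectors guarantee nothing. The constants are absolute: they do not depend on the elasticities, the price ranges or the size of the uncertainty set. When the products' revenues have bounded coefficients of variation under an optimal strategy, $O(I\epsilon^{-2}\log^2(I/\epsilon))$ price vectors attain a fraction $1-\epsilon$. We also find the exact number of price vectors needed for optimality in the worst case. It is $I(I+3)/2$ for linear demand and $I^2+I$ for semi-log and log-log demand.
\end{abstract}

\section{Introduction}

Firms set prices using demand models that they have estimated, and these estimates are often poor. Robust price optimization responds by specifying a set of plausible demand models and maximizing the lowest revenue over that set. \citet{GM} showed that this lowest revenue can rise substantially if the firm draws its price vector at random. They called the problem of choosing the distribution the \emph{randomized robust price optimization} (RRPO) problem.

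To use such a distribution, a retailer must assign each price vector in its support to some stores, weeks or website visitors. The size of the support, known as the \emph{complexity of randomization}, therefore limits what can be implemented. Theorem~4 of \citet{GM} bounds it by $M+1$ when the price set is finite and revenue is convex in a parameter that ranges over a compact convex subset of $\Rbb^M$. The linear, semi-log and log-log models for $I$ products have $M=I^2+I$. For the eleven products in their grocery data, the bound is 133 price vectors.

This leaves two questions. Are so many price vectors ever needed? And what can a firm guarantee if it can only manage a smaller number? We answer both, as follows.

\begin{enumerate}
\item \textbf{The trade-off between complexity and revenue.} Our main result, Theorem~\ref{thm:main}, concerns semi-log and log-log demand on convex price sets. For every $I$ and $K$, it determines up to an absolute constant factor the fraction of the optimal worst-case revenue that $K$ price vectors guarantee. The fraction is zero for $K<I$, has order $1/I$ at $K=I$, and has order $(K/I^2)\log(eI^2/K)$ for $2I\le K\le I^2$.
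\item \textbf{Nearly linear complexity.} Theorem~\ref{thm:chi} shows that $O(\chi I\epsilon^{-2}\log^2(I/\epsilon))$ price vectors attain a fraction $1-\epsilon$. Here $\chi\in[1,I]$ measures how much the products' revenues vary under an optimal strategy.
\item \textbf{Exact complexity.} Theorem~\ref{thm:exact} lowers $I^2+I+1$ to $I(I+3)/2$ for linear demand and to $I^2+I$ for the other two models, on any compact price set. It also shows that these numbers are attained for every $I\ge2$.
\end{enumerate}

Section~\ref{sec:lit} discusses related work and Section~\ref{sec:def} sets up the problem. Sections~\ref{sec:exact} and~\ref{sec:approx} treat optimal and approximately optimal randomization, and Section~\ref{sec:concl} lists what remains open. The companion contains all proofs.

\section{Literature review}\label{sec:lit}

Three lines of research bear on our results.

\medskip\noindent\textbf{Randomization in robust revenue management.} \citet{DKW} study when randomized decisions help under ambiguity, and \citet{WPW} study this question for assortments. Our model is that of \citet{GM}, who also use the variational formula for the log-sum-exp function to derive mixed-integer formulations. We use the same formula to compare strategies. Robust pricing with a limited number of prices has been studied for one product with an ambiguous valuation distribution by \citet{Wang} and \citet{EKL}. Our question is how the number of price vectors must grow with the number of products.

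\medskip\noindent\textbf{Sparse strategies and $K$-adaptability.} The bound $M+1$ for games with a convex payoff goes back to \citet{BKS}. For linear objectives, \citet{HKW} give bounds in terms of rank, and \citet{BK} save one solution by a scaling argument. The upper bounds in Theorem~\ref{thm:exact} use these standard ideas, and the substance of that theorem is that they are attained by the three demand models.

The closest work on going below $M+1$ is that of \citet{Kurtz1,Kurtz2}. For nonlinear objectives, \citet{Kurtz2} bounds the additive loss from using $K$ solutions by a Lipschitz constant times the diameter of the decision set times $\log((M+1)/K)$. The sampling bounds of \citet{Alt} and \citet{LY} are also additive, and scale with the range of the payoff. Under semi-log and log-log demand, both the Lipschitz constant and the range can grow exponentially with the radius of the uncertainty set. Our guarantees are multiplicative and involve neither quantity.

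\medskip\noindent\textbf{Sampling and convex geometry.} Our guarantees require a sample to reproduce certain means exactly. Related questions about convex hulls of samples are studied by \citet{Nas} and \citet{HLO}. We analyze a sampled linear program through its dual, as \citet{DH} do, and our sampling distribution is in the spirit of the sensitivity sampling of \citet{LS}. Our hard instances combine cyclic polytopes \citep{Gale} with the convolution hash functions of \citet{MNT}.

\section{Problem definition}\label{sec:def}

\subsection{Demand models}

There are $I\ge2$ products, and $[I]=\{1,\dots,I\}$. The price vector $p$ lies in a nonempty compact set $\Pcal\subset(0,\infty)^I$. The parameter vector $u=(\alpha,\beta,\gamma)$ lies in a nonempty compact convex set $\Ucal\subset\Rbb^{I^2+I}$. We call $(\Pcal,\Ucal)$ an \emph{instance}.

Put $x_i=p_i$ in the linear and semi-log models and $x_i=\log p_i$ in the log-log model. The expression
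\[
\alpha_i-\beta_ix_i+\sum_{j\ne i}\gamma_{i,j}x_j
\]
is the demand $d_i(x,u)$ in the linear model, and is $\log d_i(x,u)$ in the other two. Product $i$ earns $R_i(x,u)=p_id_i(x,u)$, and the total revenue $R=\sum_iR_i$ is convex in $u$.

We identify $p$ with $x$ and write $\Xcal$ for the image of $\Pcal$. An instance is \emph{convex} if $\Xcal$ is convex. A box of prices gives a convex instance in all three models. Our guarantees need no sign conditions on $u$. All of our hard instances have $\beta\ge0$ throughout $\Ucal$, so the results are the same whether or not this is required.

\subsection{Randomized robust price optimization with $K$ price vectors}

The optimal value of the RRPO problem is
\[
\ZRR=\max_F\min_{u\in\Ucal}\int_\Xcal R(x,u)\,dF(x),
\]
where $F$ ranges over the probability distributions on $\Xcal$. Let $Z^*_K$ be the optimal value when $F$ may have at most $K$ support points. In particular, $Z^*_1$ is the value of deterministic robust pricing. For the semi-log or the log-log model these values are positive, and we define
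\[
\rho(I,K)=\inf\big\{Z^*_K/\ZRR:\text{convex instances with $I$ products}\big\}.
\]

By the minimax theorem of \citet{Sion}, the RRPO problem has a saddle point $(F^*,u^*)$. The distribution $F^*$ is concentrated on the compact set $\Xcal^*=\{x\in\Xcal:R(x,u^*)=\ZRR\}$, and the optimality of $u^*$ gives
\begin{equation}\label{eq:foc}
g^T(u-u^*)\ge0\quad\text{for all }u\in\Ucal,\qquad\text{where } g=\int\nabla_uR(x,u^*)\,dF^*(x).
\end{equation}

\section{Complexity of optimal randomization}\label{sec:exact}

We begin with the number of price vectors needed to lose nothing.

\begin{theorem}\label{thm:exact}
Let $N=I(I+3)/2$ for the linear model and $N=I^2+I$ for the semi-log and log-log models.
\begin{enumerate}
\item[a)] Every instance has an optimal distribution with at most $N$ support points.
\item[b)] For each model and each $I\ge2$, there is an instance with finite $\Pcal$ whose unique optimal distribution has $N$ support points. For the linear and semi-log models, $\Pcal$ can be a Cartesian product of finite sets.
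\item[c)] For the semi-log and log-log models and each $I\ge2$, there is a convex instance whose unique optimal distribution has $N$ support points.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ec:exact}. Part a) follows from Carath\'eodory's theorem. For parts b) and c), we find a demand model with exactly $N$ optimal price vectors whose parameter gradients are linearly independent. A Cartesian product also contains every vector obtained by mixing the coordinates of these $N$ vectors. To make the mixed vectors suboptimal, we place the $N$ vectors on a long, thin level set of the revenue function.

\section{Complexity of approximately optimal randomization}\label{sec:approx}

Throughout this section, demand is semi-log or log-log.

\subsection{Convex price sets}

Our main result describes $\rho(I,K)$ over the whole range of $K$. For $0\le k\le I^2$, let
\[
\Phi(I,k)=\frac1I+\frac k{I^2}\log\frac{eI^2}k,
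\]
where the second term is zero when $k=0$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for both models and all $I\ge2$.
\begin{enumerate}
\item[a)] For every integer $0\le k\le I^2$,
\[
c\,\Phi(I,k)\le\rho(I,I+k)\le C\,\Phi(I,k).
\]
\item[b)] $\rho(I,K)=0$ for $K<I$, and $\rho(I,I)\ge1/I$.
\item[c)] $\rho(I,K)=1$ if and only if $K\ge I^2+I$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ec:main}, and its idea is as follows. At a saddle point, select a dollar of revenue at random, and record the price vector and the product that earned it. Suppose that we alter this joint distribution while preserving each product's revenue share and mean price vector. Then the loss in log worst-case revenue is controlled by the loss in the conditional entropy of the product given the price vector, whatever $\Ucal$ is. We sample $k$ price vectors to be shared among the products, which retains entropy. We then give each product one price vector of its own, which corrects its mean exactly. The hard instances show that both kinds of price vector are needed.

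We make two comments. First, the guarantee is constructive. Given a finitely supported saddle point, the strategy is obtained by sampling and solving linear programs. Second, the logarithm in $\Phi$ is part of the answer. Moving from $I$ to $2I$ price vectors raises the guarantee from order $1/I$ to order $(\log I)/I$.

\subsection{Stable product revenues}

The next result identifies instances in which far fewer than $I^2$ price vectors are nearly optimal. Let $(\pi^*,u^*)$ be a saddle point with $\pi^*$ finitely supported, which exists by Theorem~\ref{thm:exact}. Regard $R_i=R_i(x,u^*)$ as a random variable with $x\sim\pi^*$, and define
\[
\chi=\sum_{i=1}^I\frac{\Ebb R_i}{\ZRR}\cdot\frac{\Ebb R_i^2}{(\Ebb R_i)^2}.
\]
Thus $\chi-1$ is the revenue-weighted average of the products' squared coefficients of variation. Since $R_i\le\ZRR$, we always have $1\le\chi\le I$.

\begin{theorem}\label{thm:chi}
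There is an absolute constant $C$ such that, for every convex instance and every $\epsilon\in(0,1)$, we have $Z^*_K\ge(1-\epsilon)\ZRR$ whenever $K\ge C\chi I\epsilon^{-2}\log^2(eI/\epsilon)$.
\end{theorem}

The proof is in Section~\ref{ec:chi}. Note that $\chi$ is evaluated at the single demand model $u^*$. Revenues may vary arbitrarily under the other models in $\Ucal$.

\subsection{Finite price sets and boxes}

The guarantees above carry over to fine grids by rounding. Suppose that every point of the convex hull of a finite set $\Xcal$ is within distance $\delta$ of $\Xcal$, and that each $\log R_i(\cdot,u)$, $u\in\Ucal$, is $\Lambda$-Lipschitz on this hull. Rounding a strategy from the hull to $\Xcal$ then retains at least a fraction $e^{-\Lambda\delta}$ of its worst-case revenue. For arbitrary finite sets there is no such guarantee.

\begin{proposition}\label{prop:finite}
If $K<I\lfloor(I-1)/2\rfloor$, then the infimum of $Z^*_K/\ZRR$ over instances with finite $\Pcal$ is zero.
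\end{proposition}

The hard instances in Theorem~\ref{thm:main} use a specially constructed polytope. However, a constant fraction of the optimal revenue requires order $I^2$ price vectors even on a box.

\begin{proposition}\label{prop:box}
There is an absolute constant $C$ such that, for each $1\le K\le I^2$, some instance in which $\Pcal$ is a box has $Z^*_K/\ZRR\le C(\sqrt K/I)\log(eI^2/K)$.
\end{proposition}

Both propositions are proved in Section~\ref{ec:props}.

\section{Conclusions}\label{sec:concl}

We have found the exact worst-case complexity of optimal randomized robust pricing for three demand models. For semi-log and log-log demand on convex price sets, we have also found the revenue guaranteed by every smaller number of price vectors, up to constant factors that we did not try to optimize.

Two questions about special price sets remain. For boxes, there is a gap between the guarantee of Theorem~\ref{thm:main} and the upper bound of Proposition~\ref{prop:box}. For log-log demand on Cartesian products, we do not know whether the bound $I^2+I$ is attained exactly.

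\begin{thebibliography}{99}\small
\bibitem[Alth\"ofer(1994)]{Alt} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199, 1994.
\bibitem[Ax(1971)]{Ax} J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93, 1971.
\bibitem[Bohnenblust et~al.(1949)]{BKS} H.~F. Bohnenblust, S.~Karlin and L.~S. Shapley. Games with continuous, convex pay-off. RAND Paper P-66, 1949.
\bibitem[Buchheim and Kurtz(2017)]{BK} C.~Buchheim and J.~Kurtz. Min--max--min robust combinatorial optimization. \emph{Mathematical Programming}, 163, 2017.
\bibitem[Delage et~al.(2019)]{DKW} E.~Delage, D.~Kuhn and W.~Wiesemann. ``Dice''-sion-making under uncertainty: When can a random decision reduce risk? \emph{Management Science}, 65, 2019.
\bibitem[Devanur and Hayes(2009)]{DH} N.~R. Devanur and T.~P. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. \emph{ACM Conference on Electronic Commerce}, 2009.
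\bibitem[Gale(1963)]{Gale} D.~Gale. Neighborly and cyclic polytopes. \emph{Proceedings of Symposia in Pure Mathematics}, 7, 1963.
\bibitem[Guan and Mi\v{s}i\'{c}(2023)]{GM} X.~Guan and V.~V. Mi\v{s}i\'{c}. Randomized robust price optimization. arXiv:2306.09659, 2023.
\bibitem[Hanasusanto et~al.(2015)]{HKW} G.~A. Hanasusanto, D.~Kuhn and W.~Wiesemann. $K$-adaptability in two-stage robust binary programming. \emph{Operations Research}, 63, 2015.
\bibitem[Hayakawa et~al.(2021)]{HLO} S.~Hayakawa, T.~Lyons and H.~Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.
\bibitem[Kurtz(2021)]{Kurtz1} J.~Kurtz. Approximation guarantees for min-max-min robust optimization and $K$-adaptability under objective uncertainty. arXiv:2106.03107, 2021.
\bibitem[Kurtz(2024)]{Kurtz2} J.~Kurtz. Bounding the optimal number of policies for robust $K$-adaptability. arXiv:2409.12630, 2024.
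\bibitem[Langberg and Schulman(2010)]{LS} M.~Langberg and L.~J. Schulman. Universal $\epsilon$-approximators for integrals. \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2010.
\bibitem[Lipton and Young(1994)]{LY} R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with applications to complexity theory. \emph{ACM Symposium on Theory of Computing}, 1994.
\bibitem[Mansour et~al.(1993)]{MNT} Y.~Mansour, N.~Nisan and P.~Tiwari. The computational complexity of universal hashing. \emph{Theoretical Computer Science}, 107, 1993.
\bibitem[Nasz\'odi(2019)]{Nas} M.~Nasz\'odi. Approximating a convex body by a polytope using the epsilon-net theorem. \emph{Discrete \& Computational Geometry}, 61, 2019.
\bibitem[Sion(1958)]{Sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.
\bibitem[van der Vaart and Wellner(1996)]{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
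\bibitem[van Eck et~al.(2026)]{EKL} T.~S.~G. van Eck, P.~Kleer and J.~S.~H. van Leeuwaarden. Mean-variance finite-menu pricing. arXiv:2611.36348, 2026.
\bibitem[Wang(2025)]{Wang} S.~Wang. The power of simple menus in robust selling mechanisms. \emph{Management Science}, 2025.
\bibitem[Wang et~al.(2024)]{WPW} Z.~Wang, H.~Peura and W.~Wiesemann. Randomized assortment optimization. \emph{Operations Research}, 2024.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}\Large\bf Electronic companion\end{center}

\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{ec:exact}

\noindent\emph{Proof of a).} The vector $g$ in \eqref{eq:foc} lies in the convex hull of the compact set $G=\{\nabla_uR(x,u^*):x\in\Xcal^*\}$. Any distribution on $\Xcal^*$ with mean gradient $g$ is optimal, because by convexity its expected revenue at $u\in\Ucal$ is at least $\ZRR+g^T(u-u^*)\ge\ZRR$. By Carath\'eodory's theorem, it suffices to place $G$ in an affine space of dimension $N-1$.

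In the semi-log and log-log models, $\sum_i\partial R/\partial\alpha_i=R$, which equals $\ZRR$ on $\Xcal^*$. So $G$ lies in a hyperplane of $\Rbb^N$.

In the linear model, $\nabla_uR$ does not depend on $u$, and $R=u^T\nabla_uR$. The $\gamma_{i,j}$ and $\gamma_{j,i}$ coordinates of the gradient agree, so all gradients lie in a subspace $W$ of dimension $N$. If $\ZRR\ne0$, then $G$ lies in the hyperplane $\{y\in W:y^Tu^*=\ZRR\}$ of $W$. If $\ZRR=0$, we scale as in \citet{BK}. We have $g\ne0$ because prices are positive. Let $t\ge1$ be the largest number such that $tg$ is in the convex hull of $\{\nabla_uR(x,u^*):x\in\Xcal\}$. Then $tg$ is on the boundary of this hull in $W$, so it is a convex combination of $N$ gradients. The corresponding distribution has worst-case revenue $t\min_{u\in\Ucal}u^Tg=0$. \qed

\medskip
Parts b) and c) rest on two lemmas.

\begin{lemma}\label{lem:unique}
Suppose that $u^0$ has $\beta>0$, that $R(\cdot,u^0)$ has exactly $N$ maximizers $x^1,\dots,x^N$ on $\Xcal$, and that the vectors $\nabla_uR(x^m,u^0)$ are linearly independent. Then there is a set $\Ucal$, with $\beta>0$ throughout, for which the uniform distribution on $x^1,\dots,x^N$ is the unique optimal distribution.
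\end{lemma}

\begin{proof}
Let $Z$ be the maximum of $R(\cdot,u^0)$ and let $\bar g$ be the average of the $N$ gradients. Take $\Ucal=\{u:\bar g^T(u-u^0)=0,\ \|u-u^0\|\le r\}$ for a small $r>0$. By convexity the uniform distribution earns at least $Z$ throughout $\Ucal$, and no distribution earns more than $Z$ at $u^0$. Hence any optimal distribution is supported on the maximizers and has $u^0$ as a worst case. Its mean gradient is therefore a multiple of $\bar g$. By linear independence, its $N$ weights are equal.
\end{proof}

In the semi-log and log-log models we can write $R_i(x,u^0)=w_i(x)e^{(Ax)_i}$ for a matrix $A$, with $w_i(x)=e^{\alpha_i}x_i$ and $w_i(x)=e^{\alpha_i}$ respectively.

\begin{lemma}\label{lem:span}
Let $V$ be a nonempty relatively open subset of a level set $\{x:R(x,u^0)=Z\}$ with $Z\ne0$. Suppose that $\nabla_xR\ne0$ on $V$ and that $V$ contains no line segment. Suppose also that the level set is an ellipsoid (linear model) or that $A$ is invertible (other models). Then the vectors $\nabla_uR(x,u^0)$, $x\in V$, span a space of dimension $N$.
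\end{lemma}

\begin{proof}
In the linear model, we must show that a polynomial of degree at most two that has no constant term and vanishes on $V$ is zero. Since it vanishes on an open piece of an ellipsoid, it is a scalar multiple of $R(\cdot,u^0)-Z$. The scalar is zero because $Z\ne0$.

In the other models, we must show that affine functions $f_i$ with $\sum_if_i(x)R_i(x,u^0)=0$ on $V$ are all zero. We use the following theorem of \citet{Ax}. If $y_1,\dots,y_n\in\Cbb[[t_1,\dots,t_r]]$ have no constant terms and are linearly independent over $\mathbb Q$, then the field $\Cbb(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+\operatorname{rank}(\partial y_i/\partial t_j)$ over $\Cbb$.

Parametrize a piece of $V$ by an analytic immersion $x(t)$, with $t$ near $0\in\Rbb^{I-1}$, and let $y(t)=A(x(t)-x(0))$. The $y_i$ are linearly independent, since otherwise $V$ would contain an open piece of a hyperplane, and hence a segment. By Ax's theorem, the $2I$ series $x_i(t)$ and $e^{(Ax(t))_i}$ generate a field of transcendence degree at least $2I-1$. The polynomial relations among them thus form a prime ideal of height at most one in $\Cbb[x_1,\dots,x_I,E_1,\dots,E_I]$.

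This ideal contains $\sum_iw_iE_i-Z$. That polynomial is irreducible, since in any factorization one factor is free of the $E_i$ and so divides $Z$. It therefore generates the ideal, and
\[
\sum_if_iw_iE_i=h\cdot\Big(\sum_iw_iE_i-Z\Big)
\]
for a polynomial $h$. Comparing degrees shows that $h$ is free of the $E_i$. Setting $E=0$ gives $h=0$, so every $f_i$ is zero.
\end{proof}

Given $N$ sets $V_1,\dots,V_N$ as in Lemma~\ref{lem:span}, we can choose $x^m\in V_m$ one at a time so that the gradients are linearly independent.

\medskip\noindent\emph{Proof of c), and of b) for log-log demand.} Let $u^0$ have $\alpha=0$, $\gamma=0$ and all $\beta_i=3$. Then $R$ is $\sum_ix_ie^{-3x_i}$ (semi-log) or $\sum_ie^{-2x_i}$ (log-log), and $A$ is invertible. On the open ball of radius $1/4$ around the all-ones vector $\one$, the function $R$ is strictly convex and has nonzero gradient. Choose $N$ points with independent parameter gradients on the level set through $\one$ in this ball. Let $\Xcal$ be either the set of these points or their convex hull. By strict convexity, they are the only maximizers on $\Xcal$, and Lemma~\ref{lem:unique} applies. \qed

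\medskip\noindent\emph{Proof of b) for linear and semi-log demand.} Define $\kappa\in(0,1)$ by $(1-\kappa^2)I=(4N+4)^{-2}$, and let $Q=\Id-\kappa^2\one\one^T/I$, which is positive definite. In the linear model, choose $u^0$ so that $R(p)=\one^TQp-p^TQp/2$. In the semi-log model, fix a unit vector $v\perp\one$ and choose $u^0$ so that
\[
R_i(p)=p_i\exp\big(1-p_i+\kappa v_i\one^T(p-\one)/\sqrt I\big).
\]
Here $A=-\Id+\kappa v\one^T/\sqrt I$ is invertible, because $v\one^T$ is nilpotent. In both models $\beta>0$, $R(\one)>0$, $\nabla R(\one)=0$ and $\nabla^2R(\one)=-Q$.

For $m\in[N]$, pick $y^m\perp\one$ with $\|y^m\|^2=1-m^2/(N+1)^2$, and let $z^m=4m\one+y^m$. Then $(z^m)^TQz^m=1$. Call a vector \emph{mixed} if it has the form $(z^{m_1}_1,\dots,z^{m_I}_I)$ with the $m_j$ not all equal. A mixed vector $z$ has two coordinates that differ by at least $2$. Its projection onto $\one^\perp$ thus has squared norm at least $2$, so $z^TQz\ge2$. Choose small open balls $O_m$ around the $z^m$ such that $z^TQz\ge3/2$ still holds for all mixed vectors when each $z^m$ is moved anywhere in $O_m$.

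As $\delta\downarrow0$, the function $Q_\delta(z)=2(R(\one)-R(\one+\delta z))/\delta^2$ converges to $z^TQz$ uniformly on bounded sets. Fix $\delta$ so small that:
\begin{itemize}
\item $Q_\delta$ takes values above and below $1$ on each $O_m$;
\item $Q_\delta>1$ on all the mixed vectors just described;
\item $Z=R(\one)-\delta^2/2>0$, and all the points $\one+\delta z$ involved lie in a ball around $\one$ on which prices are positive and $\nabla^2R$ is negative definite.
\end{itemize}
The level set $\{R=Z\}$ meets each $\one+\delta O_m$ in a set to which Lemma~\ref{lem:span} applies. Choose points $p^m$ in these sets with independent gradients, and let $\Pcal=\prod_j\{p_j^1,\dots,p_j^N\}$. Every other point of $\Pcal$ has $R<Z$, so Lemma~\ref{lem:unique} applies. \qed

\subsection{Auxiliary results for the guarantees}\label{ec:aux}

From now on, demand is semi-log or log-log. We have $\log R_i(x,u)=\psi(x_i)+\log d_i(x,u)$, where $\psi(t)=\log t$ or $\psi(t)=t$ is concave, and $\log d_i$ is affine in $x$ and linear in $u$.

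A \emph{scheme} $q$ with $K$ points consists of $x^1,\dots,x^K\in\Xcal$, not necessarily distinct, and weights $q(m,i)\ge0$ on $[K]\times[I]$ that sum to one. Point $m$ has \emph{label} $i$ if $q(m,i)>0$. Put $q(m)=\sum_iq(m,i)$ and
\[
H(q)=\sum_{m,i}q(m,i)\log\frac{q(m)}{q(m,i)},\qquad \Gamma_q(u)=\sum_{m,i}q(m,i)\log R_i(x^m,u),
\]
where terms of zero weight are omitted. If point $m$ has $r_m$ labels, then $0\le H(q)\le\sum_mq(m)\log r_m\le\log I$. Jensen's inequality gives
\begin{align}
\log\sum_mq(m)R(x^m,u)&\ge\Gamma_q(u)+H(q),\label{eq:jensen}\\
H(q)&\ge\sum_{m,i}q(m,i)\log\frac{\omega_m}{q(m,i)}-\log\sum_m\omega_m,\label{eq:gibbs}
\end{align}
for any numbers $\omega_m\ge0$ that are positive whenever $q(m)>0$.

Fix a convex instance and a saddle point $(\pi^*,u^*)$, where $\pi^*$ has finite support $S$. Define a scheme on $S$ by $q^*(x,i)=\pi^*(x)R_i(x,u^*)/\ZRR$, and let
\[
\mu_i=\sum_xq^*(x,i),\qquad\pi_i(x)=\frac{q^*(x,i)}{\mu_i},\qquad\eta(x,i)=\log\frac{\pi^*(x)}{q^*(x,i)}.
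\]
Since $\sum_iq^*(x,i)=\pi^*(x)$, we have $H(q^*)=\sum q^*\eta$ and $\Gamma_{q^*}(u^*)+H(q^*)=\log\ZRR$. The function $\Gamma_{q^*}$ is affine with gradient $g/\ZRR$, so by \eqref{eq:foc} it is minimized on $\Ucal$ at $u^*$. Together with \eqref{eq:jensen}, this shows that for any scheme $q$ with $K$ points,
\begin{equation}\label{eq:transfer}
\Gamma_q\ge\Gamma_{q^*}\text{ on }\Ucal\quad\Longrightarrow\quad\log(\ZRR/Z^*_K)\le H(q^*)-H(q).
\end{equation}

The next lemma measures how much of a measure can be moved onto a sample without changing its moments. In it, $\Ebb_\lambda$ denotes integration with respect to $\lambda$.

\begin{lemma}\label{lem:pack}
Let $\lambda$ be a distribution on a finite set $S$, let $\varphi:S\to\Rbb^d$ and $f:S\to[0,\infty)$, and let $\xi_1,\dots,\xi_k$ be independent samples from $\lambda$. Let $V_k$ be the maximum of $\sum_mz_m$ over $z\in\Rbb^k$ and $r\in\Rbb^S$ subject to
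\begin{equation}\label{eq:lp}
\begin{gathered}
\sum_{m=1}^kz_m\,(1,\varphi(\xi_m))+\sum_{x\in S}r(x)\,(1,\varphi(x))=\Ebb_\lambda[f\cdot(1,\varphi)],\\
0\le z_m\le f(\xi_m)/k,\qquad r\ge0.
\end{gathered}
\end{equation}
There is an absolute constant $C_0$ such that, for every $\theta\in[0,1]$,
\[
\Ebb V_k\ge\theta\Big(\Ebb_\lambda f-C_0\sqrt{\theta d\,\Ebb_\lambda f^2/k}\Big).
\]
\end{lemma}

\begin{proof}
The program is feasible, with $z=0$ and $r=f\lambda$, and it is bounded. Write $\Ebb_k$ for the sample average. By linear programming duality,
\[
V_k=\min_h\big\{\Ebb_\lambda[fh]+\Ebb_k[f(1-h)_+]\big\},
\]
where $h$ ranges over the affine functions of $\varphi$ that are nonnegative on $S$. For such $h$ we have $h\ge1-(1-h)_+$ and $(1-h)_+=\int_0^1 1_{\{h<\tau\}}\,d\tau$. Therefore
\[
V_k\ge\Ebb_\lambda f-\sup_{Y}\big|\Ebb_\lambda[f1_Y]-\Ebb_k[f1_Y]\big|,
\]
where $Y$ ranges over the preimages under $\varphi$ of open halfspaces. These sets have VC dimension at most $d+1$. For a class of VC dimension $v\ge1$, the expectation of this supremum is at most an absolute constant times $\sqrt{v\,\Ebb_\lambda f^2/k}$ \citep[Theorems 2.6.4 and 2.14.1, with envelope $f$]{VW}. Hence, for an absolute constant $C'$ and every $k$,
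\begin{equation}\label{eq:vc}
\Ebb V_k\ge\Ebb_\lambda f-C'\sqrt{d\,\Ebb_\lambda f^2/k}.
\end{equation}

The case $\theta=0$ is trivial. For $\theta>0$, let $k'=\lfloor k/\theta\rfloor$, so that $k'\ge k$ and $k'\ge k/(2\theta)$. Solve the program for $k'$ samples, keep a uniformly random set of $k$ of them, and move the other weights $z_m$ into $r$. The result is feasible for the program on the $k$ retained samples. Thus $\Ebb V_k\ge(k/k')\Ebb V_{k'}\ge\theta\,\Ebb V_{k'}$. Applying \eqref{eq:vc} to $k'$ proves the lemma with $C_0=\sqrt2\,C'$.
\end{proof}

We now convert this into a bound on revenue.

\begin{lemma}\label{lem:sample}
Let $k\ge1$, let $\lambda$ be a positive distribution on $S$, and let $\theta_\ell\in[0,1]$ for $\ell\ge0$. For each $i$, let $(S_{i\ell})_{\ell\ge0}$ be a partition of $S$, with empty parts allowed, and put $v_{i\ell}=\sum_{x\in S_{i\ell}}\pi_i(x)^2/\lambda(x)$. Then there is a function $D$ on $S\times[I]$ with $0\le D\le q^*$ such that
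\begin{align}
\sum_{x\in S_{i\ell}}D(x,i)&\le\mu_i\Big[(1-\theta_\ell)\pi_i(S_{i\ell})+C_0\theta_\ell\sqrt{\theta_\ell(I+1)v_{i\ell}/k}\Big]\quad\text{for all }i,\ell,\label{eq:mass}\\
\log(\ZRR/Z^*_{I+k})&\le\sum_{x,i}D(x,i)\,(1+\eta(x,i)).\label{eq:loss}
\end{align}
\end{lemma}

\begin{proof}
Draw one sample $\xi_1,\dots,\xi_k$ from $\lambda$. For each $i$ and $\ell$, let $(z^{i\ell},r^{i\ell})$ be an optimal solution of \eqref{eq:lp} with $\varphi(x)=(x,\psi(x_i))\in\Rbb^{I+1}$ and $f=1_{S_{i\ell}}\pi_i/\lambda$.

We build a scheme $q$. Its first $k$ points are the $\xi_m$, with weights $q(m,i)=\mu_i\sum_\ell z^{i\ell}_m$. For each $i$, let $\delta_i$ be the mass of the measure $r_i=\mu_i\sum_\ell r^{i\ell}$. If $\delta_i>0$, add the barycenter of $r_i$ as a further point, with the single label $i$ and weight $\delta_i$. This point lies in $\Xcal$ by convexity, and $q$ has at most $I+k$ points.

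For each $u$, the function $\log R_i(\cdot,u)$ is affine in $(x,\psi(x_i))$. By \eqref{eq:lp},
\[
\sum_{m\le k}q(m,i)\log R_i(\xi_m,u)+\sum_xr_i(x)\log R_i(x,u)=\sum_xq^*(x,i)\log R_i(x,u).
\]
The same function is concave in $x$, so moving $r_i$ to its barycenter does not decrease the left side. Hence $\Gamma_q\ge\Gamma_{q^*}$ for every sample.

Let $\omega_m=\pi^*(\xi_m)/(k\lambda(\xi_m))$ for $m\le k$. The upper bounds in \eqref{eq:lp} give
\[
q(m,i)\le\frac{q^*(\xi_m,i)}{k\lambda(\xi_m)}=\omega_me^{-\eta(\xi_m,i)}.
\]
It follows that $D(x,i)=q^*(x,i)-\Ebb\sum_{m\le k}q(m,i)1_{\{\xi_m=x\}}$ satisfies $0\le D\le q^*$. Lemma~\ref{lem:pack} gives \eqref{eq:mass}.

Apply \eqref{eq:gibbs} with these $\omega_m$, and with $\omega=\delta_i$ at the point added for product $i$. Using $\log y\le y-1$, we get
\[
H(q)\ge\sum_{m\le k}\sum_iq(m,i)\eta(\xi_m,i)-\Big(\sum_{m\le k}\omega_m+\sum_i\delta_i-1\Big).
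\]
Now $\Ebb\sum_{m\le k}\omega_m=1$ and $\Ebb\sum_i\delta_i=\sum D$. Therefore $\Ebb H(q)\ge H(q^*)-\sum D\,(1+\eta)$. Some sample does at least as well as this expectation, and \eqref{eq:transfer} gives \eqref{eq:loss}.
\end{proof}

\subsection{Auxiliary results for the hard instances}\label{ec:hard}

For a scheme $q$, let $\mu_i(q)=\sum_mq(m,i)$ and $\nu_{ij}(q)=\sum_mq(m,i)x^m_j$. We say that $q$ \emph{matches} a scheme $q^\circ$ if, for all $i$ and all $j\ne i$,
\[
\mu_i(q)=\mu_i(q^\circ),\qquad\nu_{ij}(q)=\nu_{ij}(q^\circ),\qquad\nu_{ii}(q)\le\nu_{ii}(q^\circ).
\]
If $\one^Tx$ is constant on $\Xcal$, then the equalities force $\nu_{ii}(q)=\nu_{ii}(q^\circ)$ as well. The next lemma is a converse to \eqref{eq:transfer}.

\begin{lemma}\label{lem:converse}
Let $\Xcal\subseteq[1,2]^I$ be compact and let $q^\circ$ be a scheme on $\Xcal$. There are uncertainty sets $\Ucal_L$, $L\ge1$, with $\beta\ge0$ throughout, such that for every $K$,
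\[
\limsup_{L\to\infty}\frac{Z^*_K}{\ZRR}\le\sup\big\{e^{2+H(q)-H(q^\circ)}:q\text{ has $K$ points and matches }q^\circ\big\}.
\]
The supremum is taken to be zero if there is no such $q$.
\end{lemma}

\begin{proof}
Define the linear function $a_q(u)=\sum_{m,i}q(m,i)\log d_i(x^m,u)$, and let
\[
\Ucal_L=\{u:a_{q^\circ}(u)\ge0,\ \beta\ge0,\ \|u\|_\infty\le L\}=L\,\Ucal_1.
\]
All prices lie in $[1,e^2]$. Thus $\Gamma_{q^\circ}\ge0$ on $\Ucal_L$, and \eqref{eq:jensen} gives $\ZRR\ge e^{H(q^\circ)}$.

Let $(\pi_m,x^m)_{m\le K}$ attain $Z^*_K$ for $\Ucal_L$. Let $u^L$ minimize $f(u)=\log\sum_{m,i}\pi_md_i(x^m,u)$ on $\Ucal_L$, and set $q^L(m,i)=\pi_md_i(x^m,u^L)e^{-f(u^L)}$. The derivative of $f$ at $u^L$ is $a_{q^L}$, so $u^L$ also minimizes $a_{q^L}$ on $\Ucal_L$. By \eqref{eq:gibbs} with $\omega=\pi$,
\[
\log Z^*_K-2\le f(u^L)=a_{q^L}(u^L)+\sum_{m,i}q^L(m,i)\log\frac{\pi_m}{q^L(m,i)}\le L\min_{\Ucal_1}a_{q^L}+H(q^L).
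\]
The minimum is at most zero because $0\in\Ucal_1$, and $H(q^L)\le\log I$.

The value $Z^*_K$ is nonincreasing in $L$. If it tends to zero, we are done. Otherwise $\min_{\Ucal_1}a_{q^L}\to0$. Along a subsequence, the points and weights of $q^L$ converge to those of a scheme $q$. Then $\lim_LZ^*_K\le e^{2+H(q)}$, and $a_q\ge0$ on the cone $\{a_{q^\circ}\ge0,\ \beta\ge0\}$. By Farkas' lemma, $a_q=t\,a_{q^\circ}+\sum_it_i\beta_i$ with $t,t_i\ge0$. Summing the coefficients of the $\alpha_i$ gives $t=1$. Comparing the coefficients of $\alpha_i$, $\gamma_{i,j}$ and $\beta_i$ then shows that $q$ matches $q^\circ$.
\end{proof}

We apply this lemma on cyclic polytopes. Take finitely many points on the curve $(\tau,\tau^2,\dots,\tau^{I-1})$. Map them by an injective affine map into $\{x\in[1,2]^I:\one^Tx=3I/2\}$, and call the images \emph{vertices}. Any set of at most $(I-1)/2$ vertices spans a face of their convex hull, and this face is a simplex \citep{Gale}. Indeed, the vertices in the set are affinely independent, and the polynomial $\prod_v(\tau-\tau_v)^2$ over the set defines an affine function that exposes them.

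\begin{lemma}\label{lem:faces}
Let $\Xcal$ contain the vertices and lie in their convex hull. Let $q^\circ$ be a scheme on the vertices, and suppose that each set $F_i$ of vertices with label $i$ has between $1$ and $(I-1)/2$ elements. Let $q$ match $q^\circ$, and let $W_m$ be the vertex set of the smallest face containing its point $x^m$. Then:
\begin{enumerate}
\item[a)] if point $m$ has label $i$, then $W_m\subseteq F_i$ and $q(m,i)\le\sum_{v\in W_m}q^\circ(v,i)$;
\item[b)] each $v\in F_i$ belongs to $W_m$ for some point $m$ with label $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measures $q(\cdot,i)$ and $q^\circ(\cdot,i)$ have the same mass and barycenter. The barycenter lies in the face spanned by $F_i$, so every point with label $i$ lies in that face. Such a point has barycentric coordinates $b_v(x^m)$, $v\in F_i$, which are positive exactly on $W_m$. Uniqueness of barycentric coordinates gives $\sum_mq(m,i)b_v(x^m)=q^\circ(v,i)$ for $v\in F_i$, which proves b). It also gives $q(m,i)b_v(x^m)\le q^\circ(v,i)$, and summing over $v\in W_m$ proves a).
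\end{proof}

To choose the sets $F_i$, we use hash functions. For $a,b\ge1$, let $\mathcal H$ be the set of maps $h(y)=Ty+c$ from $\Fbb_2^b$ to $\Fbb_2^a$, where $T$ is a Hankel matrix. There are $2^{2a+b-1}$ such maps, and each equation $h(y)=z$ is satisfied by $2^{a+b-1}$ of them.

\begin{lemma}\label{lem:hash}
Any $r\ge2$ distinct equations of the form $h(y)=z$ have at most $2^b/r$ common solutions in $\mathcal H$.
\end{lemma}

\begin{proof}
If there is a solution, the $r$ vectors $y$ are distinct, so their differences span a space $Y$ of dimension $w\ge\log_2r$. A solution is determined by its matrix, and the matrices of two solutions differ by a Hankel matrix that vanishes on $Y$.

Identify $\Fbb_2^b$ with the polynomials in $X$ of degree less than $b$. A Hankel matrix corresponds to a linear functional $t$ on the polynomials of degree less than $a+b-1$, through $(Ty)_j=t(X^jy)$ for $0\le j<a$. The space $Y$ contains polynomials of $w$ different degrees, so the polynomials $X^jy$ with $y\in Y\setminus\{0\}$ have at least $a+w-1$ different degrees. Vanishing on $Y$ thus imposes at least $a+w-1$ independent conditions on $t$. This leaves at most $2^{b-w}\le2^b/r$ choices.
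\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ec:main}

Part c) follows from parts a) and c) of Theorem~\ref{thm:exact}, since the maximum defining $Z^*_K$ is attained.

\medskip\noindent\emph{Proof of b).} For each $i$, take the barycenter of $\pi_i$, with the single label $i$ and weight $\mu_i$. This scheme $q$ has $I$ points, and $\Gamma_q\ge\Gamma_{q^*}$ by concavity. Since $H(q)=0$ and $H(q^*)\le\log I$, \eqref{eq:transfer} gives $Z^*_I\ge\ZRR/I$.

Now let $\Xcal$ be the simplex with vertices $\one+e_i$, where $e_i$ is the $i$th unit vector. Let $q^\circ$ give vertex $i$ the label $i$ and weight $1/I$. A matching scheme must contain every vertex. By Lemma~\ref{lem:converse}, $\rho(I,K)=0$ for $K<I$. \qed

\medskip\noindent\emph{Proof of the lower bound in a).} By b), we have $\rho(I,I+k)\ge1/I$. It remains to obtain the second term of $\Phi$ for $k\ge1$. Define $B\ge1$ by $Be^B=eI^2/k$, and let
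\[
\lambda=\frac1I\sum_i\pi_i,\qquad\sigma(x,i)=\log\frac{I\lambda(x)}{\pi_i(x)},\qquad\text{so that }\sum_ie^{-\sigma(x,i)}=1.
\]
Apply Lemma~\ref{lem:sample} with $\theta_\ell=\ell/(B+\ell)$ and
\[
S_{i0}=\{x:\sigma(x,i)\le B\},\qquad S_{i\ell}=\{x:B+\ell-1<\sigma(x,i)\le B+\ell\}\quad(\ell\ge1).
\]
For $\ell\ge1$, we have $\pi_i/\lambda\le Ie^{1-B-\ell}$ on $S_{i\ell}$. Hence $v_{i\ell}\le Ie^{1-B-\ell}$, and
\[
\frac{\theta_\ell(I+1)v_{i\ell}}k\le\frac\ell B\cdot\frac{2I^2e^{1-B-\ell}}k=2\ell e^{-\ell}.
\]
Multiply \eqref{eq:mass} by $B+\ell$ and sum over $i$ and $\ell$. Since $(B+\ell)(1-\theta_\ell)=B$ and $(B+\ell)\theta_\ell=\ell$, we obtain
\[
\sum D\sigma\le B+C_1,\qquad C_1=C_0\sum_{\ell\ge1}\ell\sqrt{2\ell e^{-\ell}}<\infty.
\]
Next, $1+y\le e^y$ and $0\le D\le q^*$ give
\[
\sum D\,(1+\eta-\sigma)\le\sum q^*e^{\eta-\sigma}=\sum_x\pi^*(x)\sum_ie^{-\sigma(x,i)}=1.
\]
By \eqref{eq:loss}, $Z^*_{I+k}/\ZRR\ge e^{-C_1-1}e^{-B}$. Finally, $\log(eI^2/k)=B+\log B\le2B$, so
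\[
e^{-B}=\frac{Bk}{eI^2}\ge\frac1{2e}\cdot\frac k{I^2}\log\frac{eI^2}k.
\]
The larger of the two terms of $\Phi$ is at least $\Phi/2$, which completes the proof. \qed

\medskip\noindent\emph{Proof of the upper bound in a).} If $I\le6$ then $\Phi\ge1/6$, so assume $I\ge7$. Let $n$ be the largest power of two with $n\le I-3$. Then $n\ge4$ and $n\ge I/4$. Let $s=2^b$ satisfy $2\le s\le n/2$, and define $a\ge1$ by $n=2^{a+b}$. The family $\mathcal H$ has $J=n^2/(2s)$ members.

Identify the first $n$ products with the pairs $(y,z)\in\Fbb_2^b\times\Fbb_2^a$. Let $\Xcal$ be the cyclic polytope with one vertex for each $h\in\mathcal H$ and with $I$ further vertices $o_1,\dots,o_I$. Define $q^\circ$ as follows. Vertex $h$ has the $s$ labels $(y,h(y))$, each with weight $(1-1/I)/(Js)$. Vertex $o_i$ has the single label $i$, with weight $1/I^2$. Then
\[
H(q^\circ)=(1-1/I)\log s\ge\log s-1.
\]
Each label occurs at no more than $n/2+1\le(I-1)/2$ vertices, so Lemma~\ref{lem:faces} applies.

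Let $q$ have $I+k$ points and match $q^\circ$. For each $i$, some point $m$ with label $i$ has $o_i\in W_m$, and this point can have no other label. So at most $k$ points have two or more labels. Suppose that point $m$ has $r\ge2$ labels. Then $W_m$ is a nonempty set of maps in $\mathcal H$ that satisfy the $r$ corresponding equations. Lemma~\ref{lem:hash} gives $|W_m|\le s/r$, and in particular $r\le s$. Lemma~\ref{lem:faces} then gives
\[
q(m)\le r\cdot\frac sr\cdot\frac1{Js}=\frac1J.
\]
Hence $H(q)\le(k/J)\log s$. Since $J\ge I^2/(32s)$, Lemma~\ref{lem:converse} yields
\begin{equation}\label{eq:hard}
\rho(I,I+k)\le\frac{e^3}s\exp\Big(\frac{32\,ks\log s}{I^2}\Big).
\end{equation}

For $k=0$, take $s=n/2$. For $k\ge1$, let $t=I^2/k\ge1$ and $s_0=\min\{n/2,\ t/\log(et)\}$, so that $1/s_0\le8\,\Phi(I,k)$. If $s_0<2$, then $\Phi\ge1/16$ and there is nothing to prove. Otherwise let $s$ be the largest power of two that is at most $s_0$. Then $s\log s\le t$, and \eqref{eq:hard} gives $\rho(I,I+k)\le2e^{35}/s_0\le16e^{35}\,\Phi(I,k)$. \qed

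\subsection{Proof of Theorem~\ref{thm:chi}}\label{ec:chi}

Apply Lemma~\ref{lem:sample} with $\lambda=\pi^*$, $S_{i0}=S$ and $\theta_0=1$. Then $v_{i0}=\Ebb R_i^2/(\Ebb R_i)^2$ and $\sum_i\mu_iv_{i0}=\chi$. By \eqref{eq:mass} and the concavity of the square root, the total mass $\delta$ of $D$ is at most $C_0\sqrt{(I+1)\chi/k}$. If $\delta=0$, then \eqref{eq:loss} shows that nothing is lost. Otherwise, since $\sum De^\eta\le\sum q^*e^\eta=I$, Jensen's inequality and \eqref{eq:loss} give
\[
\log(\ZRR/Z^*_{I+k})\le\delta+\delta\log(I/\delta)=\delta\log(eI/\delta).
\]
The right side is increasing for $\delta\in(0,1]$. Let $T=\log(eI/\epsilon)$ and take $k\ge4C_0^2(I+1)\chi T^2/\epsilon^2$. Then $\delta\le\epsilon/(2T)$, so the right side is at most $\frac\epsilon{2T}(T+\log(2T))\le\epsilon$. Hence $Z^*_{I+k}\ge e^{-\epsilon}\ZRR\ge(1-\epsilon)\ZRR$. The additional $I$ points are absorbed into $C$ because $\chi T^2/\epsilon^2\ge1$. \qed

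\subsection{Proofs of Propositions~\ref{prop:finite} and~\ref{prop:box}}\label{ec:props}

\noindent\emph{Proof of Proposition~\ref{prop:finite}.} Let $\Xcal$ consist of $I\lfloor(I-1)/2\rfloor$ vertices as in Section~\ref{ec:hard}. Divide them into groups $F_1,\dots,F_I$ of equal size. Let $q^\circ$ give all vertices equal weight, with label $i$ on $F_i$. By Lemma~\ref{lem:faces}, a matching scheme on $\Xcal$ contains every vertex. There is thus no matching scheme with $K$ points, and Lemma~\ref{lem:converse} applies. \qed

\medskip\noindent\emph{Proof of Proposition~\ref{prop:box}.} Let $t=I^2/K$, $\tau=3\sqrt t$ and $s=\lfloor\sqrt t/\log\tau\rfloor\le I$. If $s<2$, the claim is trivial. Otherwise let $\Xcal=[1,2]^I$. For each $s$-element subset of $[I]$, take the point whose coordinates are $1$ on the subset and $2$ elsewhere, with the members of the subset as its labels. Let $q^\circ$ give all these point--label pairs equal weight, so that $H(q^\circ)=\log s$.

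Let $q$ have $K$ points and match $q^\circ$, and let $r_m$ be the number of labels of point $m$. The inequality for $\nu_{ii}$ forces $x^m_i=1$ whenever point $m$ has label $i$. For $j\ne i$, the equalities give
\[
\sum_mq(m,i)(2-x^m_j)=\frac{s-1}{I(I-1)}\le\frac s{I^2}.
\]
If $r_m\ge2$, taking $j$ to be another label of point $m$ shows that $q(m,i)\le s/I^2$, and so $q(m)\le r_ms/I^2$. Summing the equalities over all ordered pairs $i\ne j$ gives $\sum_mq(m)(r_m-1)\le s-1$. Use the first bound when $2\le r_m\le\tau$ and the second when $r_m>\tau$. Since $(\log r)/(r-1)$ is decreasing,
\[
H(q)\le\sum_mq(m)\log r_m\le\frac{K\tau s}{I^2}\log\tau+\frac{s\log\tau}{\tau-1}\le\frac{4s\log\tau}{\sqrt t}\le4.
\]
By Lemma~\ref{lem:converse}, $\limsup_LZ^*_K/\ZRR\le e^6/s\le2e^6\log(3\sqrt t)/\sqrt t$. Taking $L$ large proves the proposition. \qed

\end{document}
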